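# Certifying the Identifiability of a Sparse Autoencoder from a Single Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for sparse autoencoders (SAEs) promise that other training runs find the same features, under hypotheses about almost every input. We ask whether this promise can be verified from one trained SAE and finitely many samples. We first show that the approximate restricted isometry property (aRIP), even with richness and diversity, cannot serve this purpose. At any constant level of aRIP and any inverse-polynomial error, a test for these conditions needs exponentially many samples to reject a random dictionary applied to pure noise. We then give a test that works. It splits each code at random into two parts and checks, by semidefinite programming, that no direction is often large on both. For every data distribution, passing implies that every well-conditioned SAE of bounded width, with similar sparsity and reconstructions, has nearly the same features. The bound is dimension-free and its leading constants are optimal. For random dictionaries in dimension $N$, the test accepts in polynomial time up to sparsity $N^{1-c}$, far past the $\sqrt N$ barrier for certifying restricted isometry. It accepts in quasi-polynomial time up to sparsity $N/\mathrm{polylog}\,N$, which is optimal up to the power of the logarithm.

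## 1. Introduction

SAEs write the activations of a neural network as sparse combinations of learned atoms, which are then read as concepts. SAEs trained on the same activations often learn different atoms (Paulo & Belrose, 2025; Gerasimov et al., 2026). A user therefore needs to know whether the features in hand are forced by the data, or are one of many equally good choices.

Nelson, Karaletsos and Locatello (2026) approach this question without a generative model. They prove that two sufficiently accurate SAEs agree if both satisfy aRIP, richness and diversity. Much of the appeal of aRIP is that it concerns only supports that occur, so it appears measurable on a trained model. This suggests an ambitious goal: train once, run a test, and obtain a guarantee about all other good solutions.

Retraining cannot give such a guarantee, since it explores only the solutions that one optimizer reaches. Searching over all other dictionaries takes exponential time. Garfinkle and Hillar (2019) gave a finite procedure for confirming uniqueness and noted that no efficient one was known.

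We show that the goal can be reached, but needs a different measurement. Our results are as follows.

- **The existing conditions cannot be checked** (Theorem 3.2). With subexponentially many samples, an SAE that satisfies them can be indistinguishable from a random dictionary applied to isotropic noise.
- **A split test certifies identifiability** (Theorem 3.4). It assumes nothing about the data distribution, covers competing SAEs with arbitrary encoders, and is informative at constant relative error.
- **The test accepts a broad class of SAEs efficiently** (Theorem 3.5). Examples show that its ranges of sparsity and width are nearly optimal.

## 2. Related Work

Hillar and Sommer (2015) and Garfinkle and Hillar (2019) prove uniqueness of sparse dictionaries by matching subspaces and intersecting them. Against competitors with $K'$ atoms and sparsity $k$, the verification procedure of the latter needs more than $(k-1)\binom{K'}{k}$ samples on each of several supports. Nelson et al. (2026) use a related argument, whose error tolerance also shrinks with a binomial coefficient. These theorems control every atom. Ours controls a usage-weighted average, which is what allows constant error.

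Other guarantees assume a generative model (Gribonval et al., 2015; Awasthi & Vijayaraghavan, 2018). Peng et al. (2026) prove recovery by near-optimal SAEs under a distributional postulate, together with a rigidity result in which a factor of two in description length appears. A similar factor appears in our bound. Bandyopadhyay and Ekbal (2026) certify the faithfulness of an SAE rather than its uniqueness. To our knowledge, ours is the first efficient certificate of global identifiability for overcomplete sparse coding that is valid for every data distribution.

Certifying the restricted isometry property (RIP) is NP-hard (Tillmann & Pfetsch, 2014). For random dictionaries it is hard beyond sparsity about $\sqrt N$, under planted subgraph assumptions (Wang et al., 2016). Our test avoids this barrier because it never verifies RIP.

We borrow several ideas. Requiring a test to be valid on all distributions and to accept benign ones follows testable learning (Rubinfeld & Vasilyan, 2023). Sum-of-squares moment bounds entered dictionary learning with Barak et al. (2015), and random splitting is a standard decoupling device (de la Peña & Giné, 1999). That random dictionaries compress noise is known from sparse regression codes (Venkataramanan et al., 2014). Our impossibility proof uses a likelihood encoder (Song et al., 2016) and a transfer from a planted model (Achlioptas & Coja-Oghlan, 2008).

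## 3. From Assumptions to Certificates

**Sparse autoencoding.** Let $x\sim P$ take values in $\mathbb R^N$, with any common bias subtracted. An SAE is a pair $(f,D)$, where $f$ is measurable and $D\in\mathbb R^{N\times K}$ has unit columns $d_i$. Its code is $z=f(x)$, with support $S$, and its reconstruction is $Dz$. A support is *observed* if it has positive probability.

### 3.1 The existing conditions cannot be checked

**Definition 3.1** (after Nelson et al., 2026). An SAE satisfies *aRIP at level $\delta$* if
$$\|D_{S\cup S'}^\top D_{S\cup S'}-I\|_{\rm op}\le\delta$$
for all observed $S,S'$. It is *rich* if every singleton is the intersection of two observed supports, and any two atoms lie in disjoint observed supports. It is *diverse* if, given any observed $S$, the law of $z_S$ dominates a positive multiple of Lebesgue measure on a set of positive volume.

**Theorem 3.2** (Impossibility). *There are absolute constants $c,C>0$ with the following property. Let $N\ge C$ and $\epsilon,\delta\in(0,1]$, and suppose*
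$$1\le k\le c\delta^2N,\qquad N^6(C/\epsilon)^{4N/k}\le K\le e^{c\delta^2N}.$$
*Let $D$ have $K$ independent uniformly random unit columns. Each statement below holds with probability $1-o(1)$ over $D$.*

*(a) Let $P_0$ be uniform on the shell $\{1\le\|x\|\le2\}$. There are a $k$-sparse encoder $f$ and a random distribution $P_1$ such that:*

- *Under every realization of $P_1$, the SAE $(f,D)$ is rich and diverse, satisfies aRIP at level $\delta$, and has squared error at most $\epsilon$ almost surely.*
- *For $n\le e^{c\delta^2N}$, drawing $P_1$ and then $n$ samples from it gives a law within total variation $e^{-c\delta^2N}$ of $P_0^{\otimes n}$.*

*(b) For any fixed $P$ with finite second moment, some $k$-sparse encoder has mean squared error at most $(\epsilon+e^{-c\delta^2N})\,\mathbb E\|x\|^2$ and always satisfies $\|D_S^\top D_S-I\|_{\rm op}\le\delta$.*

All proofs are in Appendix A. For constant $\delta$, $k=\lfloor c\delta^2N\rfloor$ and inverse-polynomial $\epsilon$, the width can be polynomial in $N$.

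By (a), a test that accepts the conditions of Definition 3.1 must also accept $(f,D)$ on $P_0$. This holds even if the test knows $f$ and $D$ and has unlimited computation. Yet nothing is identifiable under $P_0$: a random rotation of the SAE performs identically and has unrelated atoms. There is no conflict with Nelson et al., whose hypotheses hold almost surely and require a much smaller error. The difficulty is that samples cannot separate "almost surely" from "with overwhelming probability".

### 3.2 The split test

Fix the SAE to be certified. We assume that $|S|\le k\le N$ and $\|z\|_\infty\le\kappa$, where $\kappa\ge1$. Both can be enforced by truncating the code.

A competing atom can combine several of our features only if it correlates with their sum beyond any one of them. Such an atom tends to correlate with both parts of a random split. Let $B\subseteq[K]$ contain each index independently with probability $1/3$, and let $z_B$ be $z$ with the other coordinates set to zero. For an integer $m\ge1$, define
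$$F(u)=\mathbb E\big[\langle u,Dz_B\rangle^{2m}\,\langle u,Dz_{B^c}\rangle^{2m}\big].\tag{1}$$
For polynomials in $u$, write $p\preceq p'$ if $p'-p$ is a sum of squares.

**Definition 3.3** (Split test). The parameters are the degree $m$, a width bound $K'$, a tolerance $\tau\in(0,1]$ and a failure probability $\eta$. Put
$$\theta=\Big(\frac\tau3\Big)^{4m}\frac{k}{K'},\qquad n=\Big\lceil\frac{64(\kappa k)^{8m}}{\eta\,\theta^2}\Big\rceil.$$

1. Encode $n$ fresh samples, split each code independently, and form the empirical version $\hat F$ of (1).
2. Compute $\min\{\lambda:\hat F\preceq\lambda\|u\|^{4m}\}$ to within $\theta/8$.
3. Accept if the computed value is at most $\theta/2$.

Step 2 is a semidefinite program. Apart from the $n$ encoder calls, the test takes time $(m\kappa N/\tau)^{O(m)}\,\mathrm{poly}(K,K',1/\eta)$.

### 3.3 What the test certifies

A *rival* is any SAE $(f',D')$ with at most $K'$ atoms and square-integrable code $z'$. Write $T$ for its support. Our bounds involve four averages:
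$$\bar k=\mathbb E\sum_i\min(z_i^2,1),\qquad k'=\mathbb E|T|,\qquad \mathcal R=\mathbb E\|D_T'^\top D'_T-I\|_F^2,$$
$$\mathcal E=\mathbb E\|Dz-D'z'\|^2+\mathbb E\big(\|z\|^2-\|Dz\|^2\big)+\mathbb E\big(\|z'\|^2-\|D'z'\|^2\big).$$

Here $\bar k$ is our sparsity with small activations discounted. The unit of activation can be chosen by rescaling the data. The quantity $\mathcal R$ is the mean of $|T|$ times the aRIP regularizer of Nelson et al., evaluated on $T$.

The first term of $\mathcal E$ is at most $(\sqrt{\mathrm{MSE}}+\sqrt{\mathrm{MSE}'})^2$, and any residual common to both SAEs cancels from it. The other two terms are small when each decoder roughly preserves the norms of its own codes.

Call $i\in S$ *shared* at $x$ if some $j\in T$ has $|\langle d_i,d'_j\rangle|>1/\sqrt2$. This is essentially the cosine threshold $0.7$ of Paulo and Belrose (2025). Set
$$\mathrm{Sh}=\mathbb E\sum_{i\text{ shared}}\min(z_i^2,1).$$
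For a partial matching $\pi$ between the two sets of atoms, define
$$\mathrm{cost}_\pi(x)=\sum_{(i,j)\in\pi}\|z_id_i-z'_jd'_j\|^2+\sum_{i\text{ unmatched}}z_i^2+\sum_{j\text{ unmatched}}z_j'^2.$$

**Theorem 3.4** (Certified identifiability). *Let $P$ be any distribution. Either the split test rejects with probability at least $1-\eta$, or the following hold for every rival, with*
$$\mathcal E_\tau=\mathcal E+2\tau\sqrt{\max(k,k')\,\mathbb E\|z'\|^2}.$$

*(a) The shared activations satisfy*
$$\mathrm{Sh}\ \ge\ 2\bar k-k'-2\mathcal E_\tau-\kappa^2\sqrt{2k'\mathcal R}.$$

*(b) Suppose that within each dictionary, distinct atoms have absolute inner product at most $1/2$. Then one partial matching $\pi$, independent of $x$, satisfies*
$$\mathbb E\,\mathrm{cost}_\pi(x)\ \le\ 16\kappa^2\big(12\mathcal E_\tau+10(k'-\bar k)+7\kappa^4\mathcal R\big).$$

To interpret this, fix $\kappa$ and suppose our codes have exactly $k$ nonzero entries, each of magnitude at least one. For small $\tau$ and a rival with $k'\le 2k$, $\mathbb E\|z'\|^2=O(k)$ and $\mathcal R=o(k)$, part (a) reads
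$$\text{fraction of activations shared}\ \ge\ 2-\frac{k'}k-\frac{2\mathcal E}k-O(\tau)-o(1).\tag{2}$$
At equal sparsity, this is informative until $\mathcal E$ approaches $k/2$.

Part (b) controls both codes and atoms. If signs are aligned so that $a=\langle d_i,d'_j\rangle\ge0$, then
$$\|z_id_i-z'_jd'_j\|^2=a(z_i-z'_j)^2+\tfrac12(z_i^2+z_j'^2)\|d_i-d'_j\|^2,$$
and the matching we construct has $a>\sqrt3/2$. Suppose further that both SAEs are $k$-sparse, have mean squared error at most $\epsilon k\le k$, and satisfy aRIP at level $\delta\le1/2$. Then the squared code error and the usage-weighted squared atom error are both $O_\kappa(\epsilon+\delta+\tau)\,k$. The constant does not depend on $N$, $K$, $K'$ or $k$.

### 3.4 Which SAEs pass

Although aRIP cannot be the certificate, a quantitative form of it makes the test accept.

**Theorem 3.5** (Acceptance). *Suppose that $(f,D)$ satisfies aRIP at level $\delta\le1$, that $\Pr(i,j\in S)\le q$ for all $i\ne j$, and that the signs of $z$ are independent and uniform given the magnitudes. Then*
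$$F\preceq(2m\kappa^2)^{2m}\max(q,\delta^m)\,\|u\|^{4m}.$$
*Consequently, the test accepts with probability at least $1-\eta$ whenever*
$$\max(q,\delta^m)\le\Big(\frac{\tau^2}{18m\kappa^2}\Big)^{2m}\frac{k}{4K'}.\tag{3}$$

The joint law of supports and magnitudes is otherwise arbitrary, as is the residual.

**Corollary 3.6.** *Fix $\kappa$, $\tau$ and $\beta\in(0,1]$, and let $K'$ be large. In Theorem 3.5, suppose $q\le k/K'^{1+\beta}$ and $0<\delta\le(\log K')^{-5/\beta}$. Then (3) holds with*
$$m=\big\lceil 2\log K'/\log(1/\delta)\big\rceil.$$
*In particular, the test runs in polynomial time if $\delta\le K'^{-c}$ for a constant $c>0$.*

## 4. Examples

**Random dictionaries.** Take a random dictionary with $K=K'$ polynomial in $N$. Let $x=Dz$, with uniform supports of size $k\le K^{1-\beta}$ and independent symmetric coefficients of magnitude in $[1,\kappa]$. Then $q\le(k/K)^2$, and $\delta=O(\sqrt{k\log K/N})$ with high probability (Vershynin, 2012). The test accepts in polynomial time for $k\le N^{1-c}$. It accepts in time $N^{O(\log N/\log\log N)}$ for $k\le N/(\log K)^{2+10/\beta}$.

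**The sparsity range is nearly optimal.** In the same model, take $K=N^7$ and $k=C'N/\log N$. For any fixed small $\epsilon,\delta$ and large $C'$, Theorem 3.2(b) supplies a rival with an independent random dictionary. It has $k'\le k$, $\mathcal E=O_\kappa(\epsilon+\delta)k$ and $\mathcal R\le\delta^2k$, and it shares nothing. So (2) is false here, and no valid test can certify it.

**The leading constants are optimal.** Let $D=I$ and group the atoms in pairs. Each input uses one random atom from each of $k$ random pairs, with random coefficients $\pm1$. For $K'=2K$ and $k/K\to0$, the test accepts with $m=1$ and $\tau\to0$.

Give the rival our atoms together with $(d_i\pm d_j)/\sqrt2$ for each pair. Let it copy $a$ active features, represent $r$ others by two rotated atoms each, and drop the rest. Then
$$k'=a+2r,\qquad\mathcal E=k-a-r,\qquad\mathcal R=0,\qquad \mathrm{Sh}=a=2k-k'-2\mathcal E.$$

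**The width range is nearly optimal.** On the same data, divide the atoms into $k/C'$ equal groups. Give the rival all vectors $(d_i\pm d_j)/\sqrt2$ with $i\neq j$ in a common group, so that $K'=O(C'K^2/k)=O(C'k/q)$. It can pair up the active features in each group, dropping at most one. Then $k'\le k/2$, $\mathcal E\le k/C'$ and $\mathcal R=\mathrm{Sh}=0$. Thus a condition of the form $q\lesssim k/K'$ is necessary.

**Some condition on coefficients is needed.** Even $\delta=0$ and small $q$ do not suffice, by the Dirac comb example of Donoho and Stark (1989). Let $k=2^r$ and index coordinates by $\mathbb F_2^{2r}$. Let $x$ be a random character restricted to a random coset of a random $r$-dimensional subspace. Then $x$ is exactly $k$-sparse in both the standard and Hadamard bases, with $q\le(k/K)^2$ in each, and the two SAEs share nothing.

## 5. Discussion

Identifiability of an SAE can be established from one run, without assumptions on the data. The existing conditions cannot do this, because they appear to hold for a sufficiently wide random dictionary applied to noise. The split test checks a different property: no direction reads much from an input beyond a single active feature. A rival must then spend at least one active latent on each feature it reconstructs, and at least two on each feature it reconstructs without copying.

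**Limitations.** The sample and time bounds are large polynomials at best, and we have not run the test on language models. Theorem 3.4 covers all codes, including nonnegative ones, but we prove acceptance only for sign-symmetric codes whose pairs rarely co-occur. Other activations can be zeroed before testing, at the cost of a larger $\mathcal E$ and a smaller $\bar k$. The bounds are averages and retain terms from $\tau$ and conditioning at zero reconstruction error. The encoder in Theorem 3.2 is not efficient. We leave open whether polynomial time suffices at sparsity $N/\mathrm{polylog}\,N$.

## Impact Statement

A certificate shows that a decomposition is essentially unique on the tested distribution. It does not show that the features are meaningful to people or causally used by the network.

## Appendix A. Proofs

### A.1 Impossibility

We use one standard fact (Vershynin, 2012, Corollary 5.35). For $r\le N$, an $N\times r$ matrix with independent $\mathcal N(0,1/N)$ entries has all singular values within $\sqrt{r/N}+t$ of $1$, except with probability $2e^{-Nt^2/2}$.

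**Proof of Theorem 3.2.** Obtain $D$ by normalizing the columns of a matrix $G$ with independent $\mathcal N(0,1/N)$ entries. Let $\zeta\in\mathbb R^K$ have a uniform support of size $k$. Draw its nonzero entries independently and uniformly from $[-2,-1]\cup[1,2]$, and then normalize. Thus $\|\zeta\|=1$ and $\|\zeta\|_\infty\le2/\sqrt k$.

Put $\epsilon_0=\epsilon/64$, and let $\gamma$ be the law $\mathcal N(0,I/N)$. For fixed $G$, let $\mathsf P$ be the law of $(y,\zeta)$, where
$$y=\sqrt{1-\epsilon_0}\,G\zeta+\sqrt{\epsilon_0}\,w,\qquad w\sim\gamma.$$
Let $\ell_\zeta(y)$ be the density of $y$ given $\zeta$, relative to $\gamma$, and let $L(y)=\mathbb E_\zeta\ell_\zeta(y)$. Let $\mathsf Q$ be the law obtained by drawing $y\sim\gamma$ and then drawing $\zeta$ from its posterior under $\mathsf P$. Then $d\mathsf P/d\mathsf Q=L(y)$.

**Claim.** If $\|y\|^2\le2$, then $\Pr_G(L(y)<1/2)\le e^{-N}$. Also, $\mathbb E_G\int(L-1)^2d\gamma=O(N^{-4})$.

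**Proof of claim.** Since $\|\zeta\|=1$, we have $\mathbb E_G\ell_\zeta(y)=1$. Suppose the supports of $\zeta,\zeta'$ share $j$ indices. Put $\rho=\langle\zeta,\zeta'\rangle$ and $r=(1-\epsilon_0)\rho$, so that $|\rho|\le4j/k$. The joint density of two Gaussian vectors with correlation $r$ gives
$$\mathbb E_G[\ell_\zeta(y)\ell_{\zeta'}(y)]=(1-r^2)^{-N/2}\exp\Big(\frac{N\|y\|^2r}{1+r}\Big).$$
Its integral against $\gamma$ is $(1-r)^{-N}$. By weighted AM–GM, $1-|r|\ge\epsilon_0^{|\rho|}$. Hence the integral, and the value at any $y$ with $\|y\|^2\le2$, are both at most $t^j$, where $t=(e^2/\epsilon_0)^{4N/k}$.

Set $K_0=\lceil k^2t\rceil$. For $|A|=K_0$, let $L_A$ be the average of $\ell_\zeta$ conditional on $\operatorname{supp}\zeta\subseteq A$. Two independent supports in $A$ have overlap $j$ with $\mathbb E\binom jl\le(k^2/K_0)^l/l!$, so
$$\mathbb E\,t^j\le\exp(tk^2/K_0)\le e.$$
Thus $L_A\ge0$ has mean $1$ and second moment at most $e$, both for each $\|y\|^2\le2$ and after integration against $\gamma$.

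Taking $C\ge64e^2$, we have $J=\lfloor K/K_0\rfloor\ge N^4/3$. For disjoint $A_1,\dots,A_J$, the variables $L_{A_l}(y)$ are independent. Their average $\bar L$ therefore has integrated variance at most $e/J$. For $\|y\|^2\le2$ and $\lambda\ge0$, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives
$$\mathbb E\,e^{-\lambda(\bar L-1)}\le e^{e\lambda^2/(2J)}.$$
Following Hoeffding (1963), observe that $L$ is the average of $\bar L$ over all choices of the disjoint sets. By Jensen's inequality both bounds pass to $L$. Chernoff's bound then gives $\Pr_G(L(y)<1/2)\le e^{-J/(8e)}\le e^{-N}$. This proves the claim.

For any event $H$ concerning two independent draws,
$$\frac{\mathsf P^{\otimes2}(H)^2}{\big(\int L^2d\gamma\big)^2}\ \le\ \mathsf Q^{\otimes2}(H)\ \le\ 4\,\mathsf P^{\otimes2}(H)+2\gamma(L<1/2).\tag{4}$$
The left inequality is Cauchy–Schwarz. The right one follows by separating the draws with $L<1/2$.

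Regard $w$ as a function of $(G,y,\zeta)$. Call two draws *good* if
$$\|G_{S\cup S'}^\top G_{S\cup S'}-I\|_{\rm op}\le\delta/4\quad\text{and}\quad\|w\|,\|w'\|\le2.$$
For a good pair, $D_{S\cup S'}$ satisfies the aRIP inequality at level $\delta$. Also $\|y\|\ge1/2$, so
$$\operatorname{dist}\big(y/\|y\|,\operatorname{span}D_S\big)^2\le16\epsilon_0=\epsilon/4.\tag{5}$$

Under $\mathsf P$, the supports are independent of $G$. Combine the singular value bound, Gaussian norm concentration, the claim and (4). For an absolute $c_1>0$ and $M=\lfloor e^{c_1\delta^2N}\rfloor$, they give
$$\mathbb E_G\,\mathsf Q^{\otimes2}(\text{not good})\le M^{-4}.\tag{6}$$
Choose $c$ small enough that $e^{c\delta^2N}\le M^{1/6}$. By Markov's inequality, with probability $1-o(1)$ over $G$,
$$\mathsf Q^{\otimes2}(\text{not good})\le M^{-3},\qquad\int L^2d\gamma\le2.$$

*Part (a).* Fix such a $G$. Under $P_0$, the radius $\|x\|$ is continuous and independent of the direction, so a deterministic encoder can use it as a random seed. From this seed, draw a length $\chi$ distributed as the norm of a $\gamma$-vector, put $y=\chi x/\|x\|$, and draw $\zeta$ from its posterior. Then $(y,\zeta)\sim\mathsf Q$.

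Let $f(x)$ be the least-squares code of $x$ on $\operatorname{supp}\zeta$. Almost surely all $k$ coefficients are nonzero. By (5), the squared error is at most $\epsilon$ outside an event of probability $M^{-3}$. Let $P_0'$ be $P_0$ conditioned on the squared error being at most $\epsilon$.

Draw supports $S_1,\dots,S_M$ independently under $P_0'$, and put
$$P_1=\frac1M\sum_{l=1}^MP_0'(\,\cdot\mid S=S_l).$$
We check the four properties.

- The error bound holds almost surely by construction.
- Each component has a density on $\mathbb R^N$. Its surjective linear image $z_S=D_S^+x$ has a density on $\mathbb R^k$, which gives diversity.
- By a union bound over pairs, aRIP fails with probability at most $1/M$.
- Each event $\{S\cap S'=\{i\}\}$ or $\{i\in S,\ j\in S',\ S\cap S'=\emptyset\}$, with $i\ne j$, has probability at least $K^{-2}/2$ under $\mathsf P^{\otimes2}$. By (4), it has probability at least $K^{-4}/32$ under $P_0'^{\otimes2}$. There are $K^2$ such events and $\lfloor M/2\rfloor$ independent pairs of supports, with $M\ge K^6$. So richness fails with probability at most $1/M$.

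A sample from $P_1$ first chooses an index $l$. If $n$ samples choose distinct indices, their joint law, averaged over $P_1$, is exactly $P_0'^{\otimes n}$. Finally, condition the choice of $P_1$ on aRIP and richness. The total variation distance from $P_0^{\otimes n}$ is then at most
$$n^2/M+n/M^3+2/M\le e^{-c\delta^2N}.$$

*Part (b).* Call a support of size $k$ suitable for $x\ne0$ if its Gram matrix is within $\delta$ of the identity and its span is within $\sqrt\epsilon\|x\|$ of $x$. The law of $D$ is rotation invariant, so the probability that no support is suitable does not depend on $x$. By (5) and (6), it is at most $M^{-4}$.

Encode by least squares on the first suitable support, or by zero if there is none. Apply Markov's inequality over $D$ to $\mathbb E_P[\|x\|^2\mathbf 1\{\text{none is suitable}\}]$. ∎

### A.2 Identifiability

The first lemma passes from samples to the population.

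**Lemma A.1.** *If $F(u)>\theta$ for some unit $u$, the test rejects with probability at least $1-\eta$. If $F\preceq(\theta/4)\|u\|^{4m}$, it accepts with probability at least $1-\eta$.*

**Proof.** Let $v=(Dz_B)^{\otimes m}\otimes(Dz_{B^c})^{\otimes m}$. Then $F$ is the quadratic form of $\mathbb E\,vv^\top$ evaluated at $u^{\otimes2m}$, and $\|vv^\top\|_F\le(\kappa k)^{4m}$. By Chebyshev's inequality, the empirical mean of $vv^\top$ is within $\theta/8$ of its expectation in Frobenius norm, with probability at least $1-\eta$. On this event,
$$\pm(F-\hat F)\preceq(\theta/8)\|u\|^{4m}.$$
The computed value therefore exceeds $3\theta/4$ in the first case and is at most $\theta/2$ in the second. ∎

The second lemma explains the split. Define the *cross-talk* of a direction $u$ as what remains of $\langle u,Dz\rangle$ after removing at most one feature:
$$c(u,z)=\min\Big(|\langle u,Dz\rangle|,\ \min_{i\in S}|\langle u,Dz-z_id_i\rangle|\Big).$$

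**Lemma A.2.** *For every $u$, $\ \mathbb E\,c(u,z)^{4m}\le3^{4m}F(u)$.*

**Proof.** Fix $z$, and write $c=c(u,z)$, $w_i=z_i\langle u,d_i\rangle$, $s=\sum_iw_i$ and $p=\sum_iw_i^2$. The variables $\xi_i=\mathbf 1\{i\in B\}-1/3$ are independent and centered, with variance $2/9$. Expanding,
$$\begin{aligned}X:=\langle u,Dz_B\rangle\langle u,Dz_{B^c}\rangle&=\sum_{i\ne j}\big(\tfrac13+\xi_i\big)\big(\tfrac23-\xi_j\big)w_iw_j\\&=\tfrac29(s^2-p)+\tfrac13\sum_i\xi_iw_i(s-w_i)-\sum_{i\ne j}\xi_i\xi_jw_iw_j.\end{aligned}$$
The three terms are orthogonal, so
$$81\,\mathbb E_BX^2\ge4(s^2-p)^2+2\sum_iw_i^2(s-w_i)^2\ge4(s^2-p)^2+2pc^2.$$
If $p\le s^2/2$, the first term is at least $s^4\ge c^4$. Otherwise the second is at least $s^2c^2\ge c^4$. By Jensen's inequality, $c^{4m}\le81^m\,\mathbb E_BX^{2m}$. Average over $z$. ∎

**Proof of Theorem 3.4.** By Lemma A.1, we may assume $F(u)\le\theta$ for all unit $u$. Fix a rival and put $c_j=c(d'_j,z)$. For each input, define
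$$E=\|z\|^2+\|z'\|^2-2\langle Dz,D'z'\rangle+2\sum_{j\in T}|z'_j|c_j,$$
$$\sigma=|T|-\sum_i\min(z_i^2,1),\qquad\rho=\|D_T'^\top D'_T-I\|_F.$$
Thus $\mathbb E\sigma=k'-\bar k$ and $\mathbb E\rho^2=\mathcal R$.

**Claim.** $\mathbb E[E]\le\mathcal E_\tau$.

**Proof of claim.** Lemma A.2 gives $\sum_j\mathbb Ec_j^{4m}\le K'3^{4m}\theta=\tau^{4m}k$, where the sum runs over all rival atoms. By Hölder's inequality,
$$\mathbb E\sum_{j\in T}c_j^2\le(k')^{1-\frac1{2m}}(\tau^{4m}k)^{\frac1{2m}}\le\tau^2\max(k,k').$$
The first three terms of $E$ have expectation $\mathcal E$, and Cauchy–Schwarz bounds the last. This proves the claim.

Now fix an input. Partition $T$ according to the first term that attains the minimum defining $c_j$. Put $j$ in $T_0$ if no feature is removed, and in $T_i$ if feature $i\in S$ is removed. Let $v_i=(\langle d_i,d'_j\rangle)_{j\in T_i}$ and
$$h_i=z_i^2+\|z'_{T_i}\|^2-2z_i\langle z'_{T_i},v_i\rangle=\|z'_{T_i}-z_iv_i\|^2+z_i^2(1-\|v_i\|^2).$$
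Split $S$ into $S_0,S_1,S_2$ according to whether $|T_i|$ is zero, one, or at least two. For $i\in S_0$ we have $h_i=z_i^2$. If $T_i=\{j\}$, then $h_i=\|z_id_i-z'_jd'_j\|^2$. Define the sum of nonnegative terms
$$A=\|z'_{T_0}\|^2+\sum_{i\in S_0\cup S_1}h_i+\sum_{i\in S_2}\|z'_{T_i}-z_iv_i\|^2.$$

**Claim.** The following hold:
$$A\le E+\kappa^2\rho\sqrt{|S_2|},\tag{7}$$
$$|S_2|\le\sigma+\sum_{i\in S_0}h_i.\tag{8}$$

**Proof of claim.** Write $\langle Dz,D'z'\rangle=\sum_jz'_j\langle d'_j,Dz\rangle$. Replace $\langle d'_j,Dz\rangle$ by $z_i\langle d'_j,d_i\rangle$ for $j\in T_i$, and by zero for $j\in T_0$. Each replacement has error $c_j$, so
$$\|z'_{T_0}\|^2+\sum_{i\in S}h_i\le E.$$
Let $\rho_i$ be the Frobenius norm of the diagonal block of $D_T'^\top D'_T-I$ indexed by $T_i$. The blocks are disjoint, so
$$\|v_i\|^2\le\|D'_{T_i}\|_{\rm op}^2\le1+\rho_i,\qquad\sum_{i\in S_2}\rho_i\le\rho\sqrt{|S_2|}.\tag{9}$$
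Since $A\le E+\sum_{i\in S_2}z_i^2(\|v_i\|^2-1)$, this gives (7). For (8), combine
$$|S_1|+2|S_2|\le|T|\quad\text{and}\quad\sum_i\min(z_i^2,1)\le|S_1|+|S_2|+\sum_{i\in S_0}h_i.$$
This proves the claim.

*Part (a).* If $i\in S_1$ is not shared, then $\|v_i\|^2\le1/2$, so $z_i^2\le2h_i$. By (8),
$$\sum_{i\in S\text{ not shared}}\min(z_i^2,1)\le\sum_{S_0}h_i+2\sum_{S_1}h_i+|S_2|\le2A+\sigma.$$
By (7) and $|S_2|\le|T|/2$, this is at most $2E+\kappa^2\rho\sqrt{2|T|}+\sigma$. Take expectations, use Cauchy–Schwarz on the middle term, and subtract from $\bar k$.

*Part (b).* By (7) and (8),
$$A\le E+\tfrac12|S_2|+\tfrac12\kappa^4\rho^2,\qquad|S_2|\le\sigma+A.$$
Hence $A\le2E+\sigma+\kappa^4\rho^2$.

Let $\pi_x$ match each $i\in S_1$ to the element of $T_i$. For $i\in S_2$, (9) gives
$$z_i^2+\|z'_{T_i}\|^2\le2\|z'_{T_i}-z_iv_i\|^2+3\kappa^2+2\kappa^2\rho_i.$$
Also $2\sum_{S_2}\rho_i\le|S_2|+\rho^2$. Therefore
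$$\begin{aligned}\mathrm{cost}_{\pi_x}(x)&\le2A+4\kappa^2|S_2|+\kappa^2\rho^2\\&\le\kappa^2(6A+4\sigma+\rho^2)\le\kappa^2(12E+10\sigma+7\kappa^4\rho^2).\end{aligned}\tag{10}$$

It remains to remove the dependence on $x$. Let $\pi$ consist of all pairs $(i,j)$ whose lines meet at an angle below $30^\circ$. Lines within either dictionary are at least $60^\circ$ apart, so $\pi$ is a partial matching.

A pair in $\pi_x\setminus\pi$ costs at least
$$(1-\sqrt3/2)(z_i^2+z_j'^2)\ge(z_i^2+z_j'^2)/8,$$
while any pair costs at most $2(z_i^2+z_j'^2)$. Let $W$ be the total squared activation of the latents not covered by $\pi\cap\pi_x$. These latents contribute at least $W/8$ to $\mathrm{cost}_{\pi_x}$ and at most $2W$ to $\mathrm{cost}_\pi$. The common pairs contribute equally to both. So $\mathrm{cost}_\pi\le16\,\mathrm{cost}_{\pi_x}$, and taking expectations in (10) proves (b). ∎

### A.3 Acceptance

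Write $\Delta=D^\top D-I$. For a tuple $\alpha$ of indices, $\alpha\subseteq S$ means that all its entries lie in $S$. The next lemma turns aRIP, which concerns two supports at a time, into a bound on one large matrix.

**Lemma A.3.** *Suppose aRIP holds at level $\delta$. Let $\nu$ be a measure of total mass $|\nu|$ on the observed supports, and let $r\ge0$. For $\alpha\in[K]^r$, put $\nu_\alpha=\nu\{S:\alpha\subseteq S\}$. Then the matrix*
$$H_{\alpha\alpha'}=\sqrt{\nu_\alpha\nu_{\alpha'}}\ \prod_{l=1}^r\Delta_{\alpha_l\alpha'_l}$$
*satisfies $\|H\|_{\rm op}\le|\nu|\,\delta^r$.*

**Proof.** Discard tuples with $\nu_\alpha=0$. For a unit vector $a$, define $a^S_\alpha=a_\alpha\mathbf 1\{\alpha\subseteq S\}/\sqrt{\nu_\alpha}$. Then
$$\int a^S_\alpha\,d\nu(S)=\sqrt{\nu_\alpha}\,a_\alpha,\qquad\int\|a^S\|^2d\nu(S)=1.$$
The block $\Delta_{S,S'}$ has norm at most $\delta$ by aRIP, so its $r$th tensor power has norm at most $\delta^r$. Hence
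$$|a^\top Ha|=\Big|\iint\langle a^S,\Delta^{\otimes r}a^{S'}\rangle\,d\nu\,d\nu\Big|\le\delta^r\Big(\int\|a^S\|\,d\nu\Big)^2\le\delta^r|\nu|.$$
Since $H$ is symmetric, the lemma follows. ∎

**Proof of Theorem 3.5.** Fix $B$ and the magnitudes of $z$. The two factors in (1) then depend on independent signs. For independent uniform signs $\varepsilon_i$, comparison with Gaussian moments gives
$$\mathbb E\Big(\sum_i\varepsilon_ib_i\Big)^{2m}\le(2m-1)!!\Big(\sum_ib_i^2\Big)^m$$
coefficient by coefficient in the variables $b_i^2$. Also $(2m-1)!!\le m^m$.

Apply this to both factors with $b_i=|z_i|\langle u,d_i\rangle$, use $|z_i|\le\kappa\mathbf 1\{i\in S\}$, and average over the magnitudes. Writing $F_B$ for (1) conditional on $B$, we obtain
$$F_B(u)\preceq(m\kappa^2)^{2m}\sum_{\alpha\in B^m\times(B^c)^m}p_\alpha\langle u^{\otimes2m},d_\alpha\rangle^2,\tag{11}$$
where $p_\alpha=\Pr(\alpha\subseteq S)$ and $d_\alpha=d_{\alpha_1}\otimes\dots\otimes d_{\alpha_{2m}}$.

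**Claim.** With $\alpha$ ranging as in (11), $\ \big\|\sum_\alpha p_\alpha d_\alpha d_\alpha^\top\big\|_{\rm op}\le4^m\max(q,\delta^m)$.

**Proof of claim.** This matrix has the same norm as the Gram matrix with entries $\sqrt{p_\alpha p_{\alpha'}}\prod_l(I+\Delta)_{\alpha_l\alpha'_l}$. Expand the product over the set $J\subseteq[2m]$ of positions that take the factor $I$. The term for $J$ is block diagonal, with one block for each value $\iota$ of $\alpha_J$.

That block is a principal submatrix of the matrix in Lemma A.3, with $r=2m-|J|$ and $\nu$ the law of $S$ restricted to $\{\iota\subseteq S\}$. Its norm is therefore at most $\Pr(\iota\subseteq S)\,\delta^{2m-|J|}$.

If $J$ meets both halves of $[2m]$, then $\iota$ contains an index in $B$ and an index in $B^c$. These are distinct, so the norm is at most $q$. Otherwise $|J|\le m$, and the norm is at most $\delta^m$. Summing over the $4^m$ sets $J$ proves the claim.

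The quadratic form of a positive semidefinite matrix at $u^{\otimes2m}$ is a sum of squares. So the claim and (11), averaged over $B$, give the stated bound on $F$. Condition (3) says exactly that its coefficient is at most $\theta/4$, and Lemma A.1 gives acceptance. ∎

**Proof of Corollary 3.6.** The choice of $m$ gives $\delta^m\le K'^{-2}$, so $\max(q,\delta^m)\le k/K'^{1+\beta}$. It remains to show that $4(18m\kappa^2/\tau^2)^{2m}\le K'^\beta$. The bound on $\delta$ gives
$$m\le1+\frac{2\beta\log K'}{5\log\log K'}.$$
For large $K'$, we thus have $18m\kappa^2/\tau^2\le\log K'$, and
$$4\big(18m\kappa^2/\tau^2\big)^{2m}\le4(\log K')^2K'^{4\beta/5}\le K'^\beta.\qquad∎$$
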